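# The Sign of Endogeneity and the Cost of Selecting Among Many Endogenous Variables

Claude

*Autonomous unpublished manuscript*

We ask whether the direction of endogeneity changes how well an $s$-sparse structural parameter can be estimated from $K$ endogenous regressors and $L\ge K$ instruments. We assume sub-Gaussian data, a bounded parameter, a well-conditioned regressor covariance, and an instrument–regressor covariance whose singular values have a common order $\phi$. Let $\delta^2=1/(n\phi^2)+L/(n\phi^2)^2$. If every coefficient is weakly opposite in sign to the covariance of its regressor with the structural error, the minimax squared error has order $\min\{1,s\delta^2\log(eK/s)\}$. If the signs weakly agree, the ratio $eK/s$ is replaced by $e+\min\{K,\delta^{-2}\}/s$, and the instrument strength needed for consistency no longer depends on $K$. The lower bounds assume that $L\ge1.1K$ and that $K/s$ exceeds an absolute constant. We also find the minimax rate for every intermediate degree of attenuation. One penalized GMM estimator, tuned with $\phi$, attains all these rates without knowing $s$ or the signs. When the signs agree, $s$ is known and $n\gtrsim s^2\log(2Kn)$, a polynomial-time estimator attains $s\delta^2\log(e+1/\delta)$.

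**Keywords** Endogeneity; GMM; High-dimensional; Minimax rate; Sparsity; Weak instruments.

**JEL Classification** C13; C26; C55.

## 1. INTRODUCTION

An economist who cannot measure an endogeneity bias can often sign it. Omitted ability is thought to inflate the estimated return to schooling, whereas measurement error pulls a coefficient toward zero. With a few regressors, such knowledge yields bounds or extra moment inequalities (Moon and Schorfheide, 2009; Nevo and Rosen, 2012). With many regressors, it may also help decide which of them matter.

Our question comes from a simulation in Shi (2016), who studies the GMM-Lasso of Caner (2009) in a sparse model with many endogenous regressors. Reversing the sign of the coefficients changes the estimator's bias sharply, because shrinkage offsets the endogeneity bias under one sign and adds to it under the other. This explanation concerns one estimator, and Shi's oracle inequality treats the two signs alike. We ask whether one configuration is harder than the other for *every* estimator.

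The theory of sparse instrumental variable (IV) regression has grown considerably. Fan and Liao (2014) and Gautier and Rose (2011, and later versions) work directly with moment conditions. Zhu (2018) and Gold et al. (2020) regularize both stages, and Belloni et al. (2022) develop inference. To our knowledge, none of these bounds depends on the direction of endogeneity. They charge at least $\log K$ for the search over regressors, at the noise level of the instruments. In exogenous regression a logarithmic charge is unavoidable (Raskutti et al., 2011).

A second line of research lets the instruments be numerous and weak while the parameter has fixed dimension. Sample splitting removes the many-instrument bias (Angrist and Krueger, 1995), and the concentration parameter must grow faster than $\sqrt L$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Schur et al. (2026) combine cross-fold moments with an $l_1$ penalty for a fixed number of regressors.

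In this article we show that the asymmetry is intrinsic. Let $\beta_k$ be the $k$th coefficient and $\gamma_k$ the covariance of its regressor with the structural error. Under the conditions listed in the abstract, Corollary 9 gives the following.

| Signs | Minimax squared error, truncated at one | Consistency is possible if and only if |
|---|---|---|
| $\beta_k\gamma_k\le0$ for all $k$ | $s\delta^2\log(eK/s)$ | $n\phi^2/\sqrt{sL\log(eK/s)}\to\infty$ |
| $\beta_k\gamma_k\ge0$ for all $k$ | $s\delta^2\log\big(e+(K\wedge\delta^{-2})/s\big)$ | $n\phi^2/\sqrt{sL}\to\infty$ |

The second threshold is also necessary for an econometrician who is told the support up to a constant multiple of its size. The gain between the two rows is at most logarithmic, and it matters near the boundary of consistency. If $K$ may be exponentially large and only the relevant regressor is instrumented, the sign can separate a polynomial rate from inconsistency (Proposition 12).

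The gain comes from least-squares moments. They are biased, but they are far more precise than weak instruments. Unless endogeneity conceals a group of relevant regressors, they yield a list of candidate supports whose length does not depend on $K$, and the instruments need only choose from that list. This holds although a relevant regressor may have both zero covariance with the outcome and a zero least-squares coefficient.

Several ingredients are borrowed. Screening on residuals goes back to Fan and Lv (2008), and our non-cancellation condition resembles the partial faithfulness of Bühlmann et al. (2010). Code-length penalties follow Barron et al. (1999), and Zhang et al. (2026) build such penalties from screening ranks in exogenous regression. What we add is the dimension-free list under endogeneity and the matching bounds on the risk.

Section 2 defines the estimator, Section 3 states the theory, and Section 4 gives analytic illustrations. Section 5 concludes, and the Appendix contains the proofs.

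## 2. SETTING AND ESTIMATION

We observe $3n$ i.i.d. zero-mean vectors $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^K\times\mathbb R^L$ with
$$y_i=x_i'\beta+\epsilon_i,\qquad \mathbb E[z_i\epsilon_i]=0 .$$
Write $\Sigma=\mathbb E[z_ix_i']$, $\Omega=\mathbb E[x_ix_i']$ and $\gamma=\mathbb E[x_i\epsilon_i]$. The norm $\|\cdot\|$ is Euclidean, and $|b|_0$ counts nonzero components. The vector $b_A$ agrees with $b$ on $A\subset\{1,\dots,K\}$ and is zero elsewhere. We fix a constant $M\ge1$.

**Assumption 1.** $K\le L$, and all singular values of $\Sigma$ lie in $[\phi,M\phi]$ for some $\phi\in(0,1]$.

Both $K$ and $L$ may exceed $n$, and $\phi$ may tend to zero. The noise level of the instruments, per coefficient, is
$$\delta^2:=\frac1{n\phi^2}+\frac{L}{n^2\phi^4}.$$

Split the sample into folds $j=0,1,2$ of size $n$, with data matrices $(y_j,X_j,Z_j)$. Folds 1 and 2 give a GMM criterion free of many-instrument bias,
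$$Q(b):=\bar g_1(b)'\bar g_2(b),\qquad \bar g_j(b):=n^{-1}Z_j'(y_j-X_jb).$$
Fold 0 gives the least-squares moments $\hat g(b):=n^{-1}X_0'(y_0-X_0b)$, whose mean is
$$g(b)=\Omega(\beta-b)+\gamma .$$
Let $T_N(b)$ list the $N\wedge K$ indices with the largest $|\hat g_k(b)|$, in decreasing order, with ties broken by index.

For integers $1\le s\le K$ and $q\ge1$, call a set $A$ with $|A|\le s$ **$(s,q)$-reachable** if there are a vector $b=b_A\in(q\sqrt s)^{-1}\mathbb Z^K$ with $\|b\|\le1$ and a chain
$$\emptyset=A_0\subset A_1\subset\dots\subset A_{q^2}=A,\qquad A_{j+1}\setminus A_j\subset T_{sq^2}(b_{A_j}).\tag{1}$$
Inclusions need not be strict. Each regressor in $A$ thus enters when it is among those most correlated with the current residual.

Put $\ell(\emptyset)=0$. For $A\neq\emptyset$, let $\ell(A)$ be the smallest of $|A|\log(eK/|A|)$ and the numbers $s\log(3q)$ for which $A$ is $(s,q)$-reachable. Note that $\ell(A)\ge|A|$. Our estimator $\widehat\beta$ is the vector $b$ in a solution of
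$$\min\big\{Q(b)+\rho\,\ell(A):\ \ell(A)\le n,\ b=b_A,\ \|b\|\le1\big\}.\tag{2}$$
This resembles the GMM-BIC of Andrews and Lu (2001), except that a model is charged less when least squares can find it.

## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Visibility

Suppose that the contributions of all regressors outside a group $U$ were subtracted from $y_i$. The covariance of the remainder with the regressors in $U$ would be $(\Omega\beta_U+\gamma)_U$. Endogeneity conceals the group when this vector vanishes.

**Definition 2.** For $\kappa\in[0,1]$, a set $S$ is *$\kappa$-visible* if
$$\|(\Omega\beta_U+\gamma)_U\|\ge\kappa\|\beta_U\|\quad\text{for all }U\subset S.$$

**Remark 3.** Every set is $0$-visible, and adding indices with $\beta_k=0$ preserves visibility. Suppose that $\Omega\succeq I$ and $\beta_k\gamma_k\ge-(1-\kappa)\beta_k^2$ on $S$. Then $\beta_U'(\Omega\beta_U+\gamma)\ge\kappa\|\beta_U\|^2$, so $S$ is $\kappa$-visible. Agreeing signs give $\kappa=1$. Classical measurement error that is uncorrelated across regressors is also covered. In that case $(\Omega\beta_U+\gamma)_U=(\Omega^*\beta_U)_U$, where $\Omega^*$ is the covariance of the error-free regressors.

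### 3.2. Regularity Conditions

Let $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(\xi^2/t^2)\le2\}$.

**Assumption 4.** $\|\beta\|\le1$. The variables $\epsilon_i$, $a'x_i$ and $a'z_i$ have $\psi_2$-norm at most $M$ for all conformable unit vectors $a$.

**Remark 5.** Heteroskedasticity is allowed, and neither $\gamma$ nor the first stage need be sparse. Assumption 4 implies $\|\Omega\|_{\rm op}\le M^2$ and $\|\gamma\|\le M^2$. These bounds are essential to our argument, and they rule out pervasive factors in the regressors. Assumptions 1 and 4 are stronger than the compatibility and moment conditions of Shi (2016), but we drop his requirement that $L\log L=o(n)$.

### 3.3. Main Results

The first lemma says that reachable sets are few, and that one of them captures almost all of a visible parameter. Define
$$\nu_r:=\sup\big\{\|(\hat g(b)-g(b))_U\|:\ |U|\le r,\ |b|_0\le r,\ \|b\|\le1\big\}.$$

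**Lemma 6.** *(a) At most $(3q)^{5s}$ sets are $(s,q)$-reachable. (b) Suppose that Assumption 4 holds and that $S$ is $\kappa$-visible with $|S|=s$. For every $q$, some $(s,q)$-reachable $A\subset S$ satisfies*
$$\kappa\|\beta_{S\setminus A}\|\le 5M^2/q+2\nu_s+M^2\|\beta_{S^c}\|.$$

The count in (a) does not involve $K$. It leads to the second of the two rates
$$R_0:=s\delta^2\log\frac{eK}s,\qquad R_1:=s\delta^2\log\Big(e+\frac1{\kappa^2s\delta^2}\Big)+\frac{s\log(eK/s)}{n\kappa^2},$$
where $R_1=\infty$ if $\kappa=0$. In $R_1$, the search over $K$ regressors is charged at the noise level of least squares.

**Theorem 7.** *Suppose that Assumptions 1 and 4 hold. Let $\rho=C_\rho\phi^2\delta^2$, where $C_\rho$ exceeds a constant depending only on $M$. For every $\kappa\in[0,1]$ and every $\kappa$-visible $S$ with $|S|=s\ge1$,*
$$\mathbb E\|\widehat\beta-\beta\|^2\le C\min\big\{1,\ R_0+\|\beta_{S^c}\|^2,\ R_1+\kappa^{-2}\|\beta_{S^c}\|^2\big\},$$
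*where $C$ depends only on $M$ and $C_\rho$, and the last entry is omitted if $\kappa=0$.*

The estimator uses neither $S$, $s$ nor $\kappa$. The terms in $\beta_{S^c}$ accommodate approximate sparsity.

For the converse, let $\mathcal P(s,\kappa)$ contain the distributions that satisfy Assumptions 1 and 4, have $|\beta|_0\le s$, and have a $\kappa$-visible support. Let $\mathcal G(s,\kappa)$ be the Gaussian subclass in which $\Omega=I$ and $\gamma_k=-(1-\kappa)\beta_k$ on the support.

**Theorem 8.** *Let $M\ge300$, $K\ge2^{16}s$ and $L\ge1.1K$. There is an absolute constant $c>0$ such that, for all $n$, $\phi\in(0,1]$ and $\kappa\in[0,1]$,*
$$\inf_{\check\beta}\ \sup_{\mathcal G(s,\kappa)}\mathbb E\|\check\beta-\beta\|^2\ge c\min\{1,R_0,R_1\}.$$
*The lower bound $c\min\{1,s\delta^2\}$ holds even if the estimator is given a set of $2^{16}s$ regressors that contains the support.*

We have not optimized the constants. Now let $\mathcal P^+$ contain the members of $\mathcal P(s,0)$ with $\Omega\succeq I$ and $\beta_k\gamma_k\ge0$ for all $k$. Define $\mathcal P^-$ in the same way, with $\beta_k\gamma_k\le0$.

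**Corollary 9.** *Under the conditions of Theorem 8, the minimax risk over $\mathcal P(s,\kappa)$ has order $\min\{1,R_0,R_1\}$, with constants depending only on $M$. Over $\mathcal P^-$ and $\mathcal P^+$, respectively, it has order*
$$\min\Big\{1,\ s\delta^2\log\frac{eK}{s}\Big\}\qquad\text{and}\qquad\min\Big\{1,\ s\delta^2\log\Big(e+\frac{K\wedge\delta^{-2}}s\Big)\Big\}.$$
*The first tends to zero if and only if $n\phi^2/\sqrt{sL\log(eK/s)}\to\infty$. The second does so if and only if $n\phi^2/\sqrt{sL}\to\infty$.*

**Remark 10.** Attenuation alone does not destroy the gain. We have $R_1=o(R_0)$ exactly when
$$n\kappa^2\delta^2\to\infty\quad\text{and}\quad\log\big(e+1/(\kappa^2s\delta^2)\big)=o\big(\log(eK/s)\big).$$
The first condition says that least squares, discounted by visibility, is more precise than the instruments. The second says that $\kappa^2s\delta^2$ is not as small as a power of $s/K$.

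Problem (2) is combinatorial, but a bound free of $K$ can also be attained efficiently. The algorithm in Appendix A.6 alternates least-squares screening with IV gradient steps.

**Theorem 11.** *Fix $\kappa\in(0,1]$. There are a constant $C$, depending only on $M$ and $\kappa$, and a polynomial-time estimator $\widetilde\beta$, using $(s,\phi,M,\kappa)$, such that whenever $n\ge Cs^2\log(2Kn)$,*
$$\sup_{\mathcal P(s,\kappa)}\mathbb E\|\widetilde\beta-\beta\|^2\le Cs\delta^2\log(e+1/\delta).$$

Under the conditions of Theorem 8, this matches the minimax rate when $K\ge\delta^{-2}$ and $s\le\delta^{-2+\alpha}$ for a fixed $\alpha>0$, with $\delta\le1$.

## 4. ILLUSTRATIONS

### 4.1. Visibility in Two Designs

Take the exactly sparse version of Experiment 1 in Shi (2016). The ten relevant regressors have variance $0.34$, pairwise covariance $0.09$, $\gamma_k=0.3$, and a common coefficient $b_1=\pm1$. For a group $U$ of them, the ratio of the two norms in Definition 2 is $|0.25+0.09|U|+0.3b_1|$. The largest valid $\kappa$ is therefore $0.64$ when $b_1=1$ and $0.04$ when $b_1=-1$. The negative design nearly conceals each single relevant regressor.

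The second design shows why (1) has several rounds. Let $K=3$, and let $\Omega$ be tridiagonal with unit diagonal and off-diagonal entries $1/2$. Take $\beta=(\frac12,-\frac14,0)'$ and $\gamma=(0,0,-\frac14)'$. The support is $\frac12$-visible, yet
$$\mathbb E[x_iy_i]=\Omega^{-1}\mathbb E[x_iy_i]=(\tfrac38,0,-\tfrac38)'.$$
Both marginal screening and the full least-squares regression miss the second regressor. It appears in the next round, since $g_2(\beta_{\{1\}})=-\frac14$.

### 4.2. Irrelevant Regressors Without Instruments

Shi (2016, Remark 4) points out that irrelevant regressors need not be instrumented. If we also let $K$ exceed $L$, the effect of the sign can be much larger than a power of $\log n$.

**Proposition 12.** *Keep Assumption 4 and $\Omega\succeq I$, but replace Assumption 1 as follows. For an unknown $k$, only $\beta_k$ and the $k$th column of $\Sigma$ are nonzero. Moreover $|\beta_k|\ge1/2$, and that column has norm in $[\phi,M\phi]$ with $\phi\le1$.*

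*(a) If $\beta_k\gamma_k\ge0$, then (2), restricted to $|A|\le1$ and tuned as in Theorem 7, has risk at most $C\{\delta^2\log(e+1/\delta)+n^{-1}\log(eK)\}$.*

*(b) Let $M\ge300$, $L\ge2^{16}$ and $\log K\ge C_0(1+\delta^{-2})$, where $C_0$ is a large absolute constant. Over the distributions with $\beta_k\gamma_k\le0$, every estimator has maximal risk at least $1/8$.*

For example, take $L=n$, $\phi^2=n^{-1/4}$ and $\log K\asymp\sqrt n\log n$. The risk is $O(n^{-1/2}\log n)$ under one sign, and no uniformly consistent estimator exists under the other.

## 5. CONCLUSION

In a well-conditioned sparse IV model, weak instruments must bear the full cost of variable selection only when endogeneity can come close to concealing the relevant regressors. When it reinforces them, least-squares moments reduce the effective number of regressors from $K$ to $K\wedge\delta^{-2}$.

We have not studied a data-driven choice of $\rho$ or finite-sample performance. We also leave open whether the exact minimax rate can be attained in polynomial time for every $s$.

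## APPENDIX: PROOFS

Unless stated otherwise, $C$ denotes a constant depending only on $M$, whose value may change from line to line. We often use $\delta^2\ge\phi^2\delta^2\ge1/n$. The $k$th coordinate vector is $\iota_k$.

### A.1. Probabilistic Tools

Put $w_i=(\epsilon_i,x_i')'$. For two independent samples of size $m$, let $\Delta_1$ and $\Delta_2$ be the sample means of $z_iw_i'-\mathbb E[z_iw_i']$.

We use three standard facts (Vershynin, 2018, Chapters 2 and 4). First, Bernstein's inequality for products of sub-Gaussian variables gives, for fixed unit vectors $a,u$ and all $r>0$,
$$\mathbb P\big(|a'\Delta_ju|>C(\sqrt{r/m}+r/m)\big)\le2e^{-r}.\tag{3}$$
Second, the unit sphere in dimension $d$ has a $1/4$-net with at most $9^d$ points, and the norm of a bilinear form is at most twice its maximum over two such nets. Third, an $m\times L$ matrix with independent zero-mean rows, sub-Gaussian as in Assumption 4, has operator norm at most $C\sqrt{m+L+r}$ with probability at least $1-2e^{-r}$.

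**Lemma 13.** *Let Assumption 4 hold and $1\le t\le10m$. Let $V\subset\mathbb R^{1+K}$ and $W\subset\mathbb R^L$ be fixed subspaces of dimension at most $t$. With probability at least $1-Ce^{-t}$, for all unit vectors $u_1,u_2\in V$ and $a\in W$,*
$$|a'\Delta_ju_1|\le C\sqrt{t/m}\quad(j=1,2),\qquad|u_1'\Delta_1'\Delta_2u_2|\le C\sqrt{t(L+t)}/m .$$

*Proof.* The first bound follows from (3) with $r=6t$ and two nets, since $9^{2t}e^{-6t}\le e^{-t}$.

Next fix a unit vector $u_2$. We claim that $\|\Delta_2u_2\|\le C\sqrt{(L+t)/m}$ with probability at least $1-Ce^{-6t}$. If $L\le m$, use (3) with $r=3L+6t$ and a net in $\mathbb R^L$. If $L>m$, use
$$\|\Delta_2u_2\|\le m^{-1}\|Z_2\|_{\rm op}\Big(\sum_i(w_i'u_2)^2\Big)^{1/2}+C .$$
By the third fact, the operator norm is at most $C\sqrt L$ and the square root is at most $C\sqrt m$, with the required probability.

Now condition on $\Delta_2$ and apply (3) to $\Delta_1$, with $a$ the direction of $\Delta_2u_2$ and $r=6t$. This gives the second bound for fixed $(u_1,u_2)$. Two nets of $V$ make it uniform. ∎

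The same tools bound $\nu_r$ for $r\le K$. The vector $\hat g(b)-g(b)$ is the centered sample mean of $x_iw_i'u$, where $u=(1,(\beta-b)')'$ has norm at most $\sqrt5$. Put $t_r=r\log(eK/r)$. There are at most $e^{2t_r}$ choices for $U$ and the support of $b$, each taken of size $r$. For each choice, $u$ lies in a fixed subspace of dimension $r+1$. Bernstein's inequality and nets give
$$\mathbb P\big(\nu_r>C(\sqrt{t/n}+t/n)\big)\le2e^{-t}\quad\text{for }t\ge t_r .$$
Therefore
$$\mathbb E\nu_r^2\le C\big(t_r/n+t_r^2/n^2\big).\tag{4}$$

### A.2. Proof of Lemma 6

*Proof of Part (a).* Take a reachable $A$, with its vector $b$ and its chain. Label each element of $A$ by the round $j$ in which it enters and by its position in the list $T_{sq^2}(b_{A_j})$. The labels form a subset of size at most $s$ of a set of size $sq^4$. There are at most $(eq^4)^s$ such subsets.

Record the integers $q\sqrt s\,b_k$, $k\in A$, in the order of the labels, and pad with zeros. The result is a vector in $\mathbb Z^s$ with $l_1$-norm at most $sq$. There are at most $2^s\binom{sq+s}s\le(4eq)^s$ such vectors.

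The labels and integers determine $A$ by induction. Indeed, $b_{A_j}$ determines the next list, the labels then determine $A_{j+1}$, and the integers determine $b_{A_{j+1}}$. The count is therefore at most $(4e^2q^5)^s\le(3q)^{5s}$. ∎

*Proof of Part (b).* We first show that if $r\ge s$, $|b|_0\le r$, $\|b\|\le1$, $|U|\le s$ and $U\cap T_{sq^2}(b)=\emptyset$, then
$$\|g(b)_U\|\le3M^2/q+2\nu_r.\tag{5}$$
If $sq^2\ge K$, then $U$ is empty. Otherwise divide the list into $q^2$ blocks of size $s$. Since $\|g(b)\|\le3M^2$, some block $B$ has $\|g(b)_B\|\le3M^2/q$. The ranking gives $\|\hat g(b)_U\|\le\|\hat g(b)_B\|$, and (5) follows.

Round each component of $\beta_S$ toward zero to a multiple of $1/(q\sqrt s)$, and call the result $\bar\beta$. Then $\|\bar\beta\|\le1$ and $\|\bar\beta-\beta_S\|\le1/q$. Define
$$A_0=\emptyset,\qquad A_{j+1}=A_j\cup\big(S\cap T_{sq^2}(\bar\beta_{A_j})\big),\qquad A=A_{q^2}.$$
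The set $A$ is reachable, with vector $\bar\beta_A$. The $q^2$ increments are disjoint, so $\|\beta_{A_{j+1}\setminus A_j}\|\le1/q$ for some $j<q^2$.

For this $j$, put $U=S\setminus A_{j+1}$ and $b=\bar\beta_{A_j}$. Then $\beta-b=\beta_U+v$, where
$$v=\beta_{A_{j+1}\setminus A_j}+(\beta-\bar\beta)_{A_j}+\beta_{S^c},\qquad\|v\|\le2/q+\|\beta_{S^c}\|.$$
Hence $g(b)_U=(\Omega\beta_U+\gamma)_U+(\Omega v)_U$. The set $U$ does not meet $T_{sq^2}(b)$, so visibility and (5) give
$$\kappa\|\beta_U\|\le3M^2/q+2\nu_s+M^2\|v\|.$$
Since $S\setminus A\subset U$, the claim follows. ∎

### A.3. Proof of Theorem 7

Condition on fold 0, which fixes $\ell$. By Lemma 6(a),
$$\sum_Ae^{-7\ell(A)}\le1+\sum_{s=1}^K\binom Ks\Big(\frac{eK}s\Big)^{-7s}+\sum_{s,q\ge1}(3q)^{-2s}\le3.\tag{6}$$

For a candidate $b$, put $h=\beta-b$, $u_0=(1,0')'$, $v=(0,h')'$ and $u=u_0+v$. Then $\bar g_j(b)=\Sigma h+\Delta_ju$, so
$$Q(b)-Q(\beta)-\|\Sigma h\|^2=(\Sigma h)'(\Delta_1+\Delta_2)u+u_0'\Delta_1'\Delta_2v+v'\Delta_1'\Delta_2u.\tag{7}$$

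Fix $1\le t\le n$. For each $A$ with $\ell(A)\le n$, set $t_A=7\ell(A)+t+2\le10n$. As $b=b_A$ varies, the vectors $u_0,v,u$ stay in a fixed subspace of dimension at most $|A|+2\le t_A$. The same is true of $\Sigma h$. Apply Lemma 13 with $t_A$ and sum the failure probabilities using (6). With probability at least $1-Ce^{-t}$, for all feasible $(A,b)$, the absolute value of (7) is at most
$$C\|\Sigma h\|\sqrt{\frac{t_A}n}+C\|h\|\frac{\sqrt{t_AL}+t_A}n\ \le\ \frac12\|\Sigma h\|^2+C_1\phi^2\delta^2t_A.\tag{8}$$
The inequality uses $\|h\|\le\|\Sigma h\|/\phi$ for the term in $L$, and $\|h\|\le2$ for the last term.

Take $C_\rho\ge7C_1$, and let constants now depend on $C_\rho$ as well. Compare the solution of (2) with the feasible pair $(A,\beta_A)$. On the event (8),
$$\tfrac12\|\Sigma(\widehat\beta-\beta)\|^2\le\tfrac32\|\Sigma\beta_{A^c}\|^2+2\rho\,\ell(A)+2C_1\phi^2\delta^2(t+2).$$
By Assumption 1,
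$$\|\widehat\beta-\beta\|^2\le C\{\|\beta_{A^c}\|^2+\delta^2(\ell(A)+t)\}.$$
This is trivially true if $\ell(A)>n$ or $t>n$, because the left side is at most 4. Integrating over $t$ yields
$$\mathbb E\big[\|\widehat\beta-\beta\|^2\mid\text{fold }0\big]\le C\min_A\big\{\|\beta_{A^c}\|^2+\delta^2(\ell(A)+1)\big\}.\tag{9}$$

The choice $A=S$ gives the bound involving $R_0$. For the bound involving $R_1$, we may assume that $\kappa>0$ and $s\log(eK/s)\le n$, since otherwise $R_1\ge1$. Take $A$ from Lemma 6(b) with $q=\lceil(\kappa^2s\delta^2)^{-1/2}\rceil$. Then
$$\ell(A)\le s\log(3q),\qquad\|\beta_{A^c}\|^2\le C\big(s\delta^2+\kappa^{-2}\nu_s^2+\kappa^{-2}\|\beta_{S^c}\|^2\big).$$
Insert these bounds into (9), take expectations, and use (4). ∎

### A.4. Proof of Theorem 8

In this subsection all constants are absolute.

*The model.* Let $x\sim N(0,I_K)$, $\xi\sim N(0,1)$ and $\zeta\sim N(0,I_L)$ be independent. Given $\beta$ and $\theta$ in the unit ball and an $L\times K$ matrix $\Pi$, set
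$$y=x'\theta+\xi,\qquad z=\Pi\{x+\xi(\beta-\theta)\}+\zeta.\tag{10}$$
Then $\epsilon=\xi-x'(\beta-\theta)$. Direct calculation gives
$$\mathbb E[z\epsilon]=0,\qquad\Sigma=\Pi,\qquad\Omega=I,\qquad\gamma=\theta-\beta .$$
Call $\Pi$ admissible if its singular values lie in $[\phi,80\phi]$. In that case Assumptions 1 and 4 hold with $M=300$.

Draw the entries of $\Pi$ independently from $N(0,\sigma^2/L)$, with $\sigma=40\phi$. The singular values of a standard Gaussian $L\times K$ matrix lie within $\sqrt K+t$ of $\sqrt L$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=0.02\sqrt L$ shows that $\Pi$ is admissible with probability at least $3/4$. Let $P_{\beta,\theta}$ be the law of the whole sample, averaged over $\Pi$.

*Divergences.* Given the full-sample $(y,X)$, the instrument matrix has the form $G\Pi'+E$. Here $E$ is standard Gaussian and $G=X+(y-X\theta)(\beta-\theta)'$. For two fixed matrices $G$ and $G_\circ$, the Kullback–Leibler divergence between the averaged laws of this matrix is at most
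$$\min\Big\{\frac{\sigma^2}2\|G-G_\circ\|_F^2,\ \frac{\sigma^4}{2L}\|GG'-G_\circ G_\circ'\|_F^2\Big\}.\tag{11}$$
The first bound follows from convexity, after conditioning on $\Pi$. For the second, note that the $L$ columns are independent $N(0,I+\sigma^2GG'/L)$. For covariances $V,V_\circ\succeq I$, the sum of the two directed divergences between centered Gaussians is
$$\tfrac12\operatorname{tr}\big[(V-V_\circ)V_\circ^{-1}(V-V_\circ)V^{-1}\big]\le\tfrac12\|V-V_\circ\|_F^2 .$$

We compare $P_{\beta,\theta}$ either with $P_{0,\theta}$ or, when $\theta=\kappa\beta$, with $P_{0,0}$. Let $\boldsymbol\xi=y-X\theta$, which is standard Gaussian and independent of $X$ under $P_{\beta,\theta}$. In both comparisons,
$$G=X+\boldsymbol\xi d',\qquad G_\circ=X+\boldsymbol\xi d_\circ',$$
where $d=\beta-\theta$, and $d_\circ=-\theta$ in the first comparison and $d_\circ=0$ in the second. Thus $v=d-d_\circ$ satisfies $\|v\|\le\|\beta\|$. Moreover,
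$$GG'-G_\circ G_\circ'=Xv\boldsymbol\xi'+\boldsymbol\xi v'X'+(\|d\|^2-\|d_\circ\|^2)\boldsymbol\xi\boldsymbol\xi',$$
and $\big|\|d\|^2-\|d_\circ\|^2\big|\le3\|v\|$. The two squared norms in (11) therefore have expectations at most $Cn\|\beta\|^2$ and $Cn^2\|\beta\|^2$.

Since $\min\{n\phi^2,n^2\phi^4/L\}\le2\delta^{-2}$, the chain rule gives
$$\mathrm{KL}(P_{\beta,\theta}\,\|\,P_{0,\theta})\le C\|\beta\|^2\delta^{-2},\qquad\mathrm{KL}(P_{\beta,\kappa\beta}\,\|\,P_{0,0})\le C\|\beta\|^2(\delta^{-2}+n\kappa^2).\tag{12}$$
The term $n\kappa^2$ comes from the marginal law of $(y,X)$.

*Testing.* Let $D$ be an integer with $2^{16}\le D\le K/s$. Divide the first $sD$ coordinates into $s$ blocks of length $D$. Consider the $D^s$ vectors that have one entry equal to $a$ in each block and are zero elsewhere. Each differs in fewer than $s/2$ blocks from at most $2^sD^{s/2}$ of them. Greedy selection thus gives a family $\mathcal H$ with $\log|\mathcal H|\ge(s/4)\log D$ and pairwise squared distances at least $sa^2$.

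Suppose that the laws attached to $\mathcal H$ are all within divergence $\alpha$ of a common law. By Fano's inequality (Cover and Thomas, 2006), every test has average error probability at least $1-(\alpha+\log2)/\log|\mathcal H|$. This is at least $1/2$ when $\alpha\le(s/16)\log D$. After discarding the inadmissible $\Pi$, some hypothesis and some admissible $\Pi$ have error probability at least $1/4$. The maximal risk is then at least $sa^2/16$.

We use this twice, with a small constant $c_1$.

*First family.* Put $p=\kappa^2s\delta^2$ and
$$D=\min\{\lfloor K/s\rfloor,\ 2^{16}+\lceil p^{-1/2}\rceil\},\qquad sa^2=c_1\min\{1,\ s\delta^2\log D\},$$
with $D=\lfloor K/s\rfloor$ if $\kappa=0$. Let $\theta$ equal $\kappa a$ on the first $sD$ coordinates and zero elsewhere. Then $\|\theta\|^2\le c_1\min\{D,pD^2\}\le Cc_1\le1$, as one sees by treating $p\ge1$ and $p<1$ separately.

For $\beta\in\mathcal H$ we have $\gamma_k=-(1-\kappa)\beta_k$ on the support. The first bound in (12) is at most $Cc_1s\log D$. Hence the maximal risk over $\mathcal G(s,\kappa)$ is at least
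$$c\min\big\{1,\ R_0,\ s\delta^2\log(e+1/p)\big\}.$$
The same argument with $D=2^{16}$ proves the last sentence of the theorem.

*Second family.* Take $D=\lfloor K/s\rfloor$ and $\theta=\kappa\beta$, with
$$sa^2=c_1\min\Big\{1,\ \frac{s\log D}{\delta^{-2}+n\kappa^2}\Big\}.$$
Now $\gamma=-(1-\kappa)\beta$, and the second bound in (12) is at most $Cc_1s\log D$. The maximal risk is at least
$$c\min\big\{1,\ R_0,\ s\log(eK/s)/(n\kappa^2)\big\}.$$

The sum of the last two minima is at least $\min\{1,R_0,R_1\}$, which completes the proof. ∎

### A.5. Proof of Corollary 9

The first statement follows from Theorems 7 and 8. By Remark 3,
$$\mathcal G(s,0)\subset\mathcal P^-\subset\mathcal P(s,0),\qquad\mathcal G(s,1)\subset\mathcal P^+\subset\mathcal P(s,1).$$
It remains to simplify $R_1$ at $\kappa=1$. Let $u=n\delta^2$. Assumption 1 gives $u\ge\max\{1,K/n\}$, so $K/s\le u^2/(s\delta^2)$. Consequently
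$$\log(eK/s)\le2(1+\log u)\log\big(e+1/(s\delta^2)\big).$$
As $1+\log u\le u$,
$$\frac{s\log(eK/s)}n\le2s\delta^2\log\Big(e+\frac1{s\delta^2}\Big).\tag{13}$$
The first term of $R_1$ thus dominates, which gives the rate over $\mathcal P^+$.

That rate vanishes exactly when $s\delta^2\to0$. Finally, for $0<r\le L$, we have $r\delta^2\to0$ if and only if $n\phi^2/\sqrt{rL}\to\infty$. Apply this with $r=s$ and with $r=s\log(eK/s)\le K$. ∎

### A.6. Proof of Theorem 11

Constants may now depend on $\kappa$. Put $\eta^2=s\delta^2\log(e+1/\delta)$. If $\eta$ exceeds a small constant $\eta_0$, return $\widetilde\beta=0$, which satisfies the bound. Assume henceforth that $\eta\le\eta_0$, so that $\delta\le\eta_0$ and $s\le\delta^{-2}$.

*The algorithm.* Set $\tilde s=s(1+\lceil4M^4\rceil)$ and $q=\lceil1/\delta\rceil$. Let $J$ be a constant integer, chosen below, and let $\widehat\Omega=X_0'X_0/n$. For each $l$, let $\mathcal N(l)$ consist of $l$ and the $(Js^2)\wedge K$ indices $k$ with the largest $|\widehat\Omega_{kl}|$. For a vector $b$, define
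$$B_0=\operatorname{supp}(b)\cup T_{sq^2}(b),\qquad B_{j+1}=\bigcup_{l\in B_j}\mathcal N(l),\qquad B=B_J.$$

Start from $b=0$, and put $\bar\imath=\lceil4M^2\log(1/\eta)\rceil$. For $i=\bar\imath,\bar\imath-1,\dots,1$, do the following.

1. Take $n_i=\lfloor n/(2i^2)\rfloor$ unused observations from each of folds 1 and 2. Compute the sample version $\widehat\Sigma$ of $\Sigma$ from the first block and $\bar g_2(b)$ from the second.
2. Form $\tilde b=b+(M\phi)^{-2}\big(\widehat\Sigma'\bar g_2(b)\big)_B$.
3. Keep the $\tilde s\wedge|B|$ components of $\tilde b$ in $B$ that are largest in absolute value. Project the result onto the unit ball to obtain the new $b$.

The final iterate is $\widetilde\beta$. There are enough observations because $\sum_i1/(2i^2)<1$, and the running time is polynomial. Steps 2 and 3 are iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014). The use of Gram-matrix neighborhoods is related to Jin et al. (2014).

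*Screening error.* Write $S=\operatorname{supp}(\beta)$, $h=\beta-b$ and $\nu=\nu_{\tilde s\wedge K}$. By Bernstein's inequality and the condition on $n$, with probability at least $1-1/n$,
$$\max_{k,l}|\widehat\Omega_{kl}-\Omega_{kl}|\le1/(s\sqrt J).$$
Work on this event. Each column of $\Omega$ has norm at most $M^2$. Among any $Js^2$ of its entries, one is therefore at most $M^2/(s\sqrt J)$ in absolute value. It follows that
$$|\Omega_{kl}|\le(M^2+2)/(s\sqrt J)\qquad\text{for }k\notin\mathcal N(l).$$

Some $j<J$ has $\|h_{B_{j+1}\setminus B_j}\|\le\|h\|/\sqrt J$. With $U=S\setminus B_{j+1}$,
$$h=\beta_U+h_{B_{j+1}\setminus B_j}+h_{B_j}.$$
No element of $U$ belongs to $\mathcal N(l)$ for $l\in B_j$, and $|h|_0\le s+\tilde s$. Hence
$$\|(\Omega h_{B_j})_U\|\le\sqrt s\,\frac{M^2+2}{s\sqrt J}\sqrt{s+\tilde s}\,\|h\|.$$
Visibility and (5) now give $\kappa\|\beta_U\|\le C_2\|h\|/\sqrt J+3M^2/q+2\nu$, where $C_2$ depends only on $M$. Choose $J\ge(4M^2C_2/\kappa)^2$. Then
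$$\|\beta_{B^c}\|\le\|h\|/(4M^2)+C(\delta+\nu).\tag{14}$$
Also $|B|\le(\tilde s+sq^2)(Js^2+1)^J$, so $\log(|B|+1)\le C\log(1/\delta)$.

*Gradient error.* The current $b$ and $B$ are independent of the new blocks. Put $u=(1,h')'$ and $\tilde a=(0,a')'$. The error $f=\widehat\Sigma'\bar g_2(b)-\Sigma'\Sigma h$ satisfies
$$a'f=(\Sigma a)'\Delta_2u+(\Sigma h)'\Delta_1\tilde a+\tilde a'\Delta_1'\Delta_2u .$$
Apply Lemma 13 with $m=n_i$ and $t=C_3s\log(1/\delta)$ to each $F\subset B$ with $|F|\le2\tilde s$, letting $a$ range over the vectors supported on $F$. For large $C_3$, the total failure probability is at most $\delta^3$.

For small $\eta_0$ we have $n_i\ge n/(4i^2)$. We also have $t\le n_i\phi^2$, because $t/(n_i\phi^2)\le C\eta^2\log^2(1/\eta)$. Thus, for all such $F$,
$$\|f_F\|\le C\Big(\phi\sqrt{t/n_i}+\frac{\sqrt{tL}+t}{n_i}\Big)\le Ci^2\phi^2\eta.\tag{15}$$

*Contraction.* Let $H$ be the set kept in Step 3. Put $F=H\cup(S\cap B)$, $O=(S\cap B)\setminus H$ and $v=(\tilde b-\beta)_F$. The matrix $I-\Sigma'\Sigma/(M\phi)^2$ has norm at most $1-M^{-2}$, so (15) gives
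$$\|v\|\le(1-M^{-2})\|h\|+Ci^2\eta .$$
If $O$ is nonempty, then $|H\setminus S|\ge\tilde s-s$. The definition of $H$ then gives
$$\|\tilde b_O\|^2\le\frac s{\tilde s-s}\|\tilde b_{H\setminus S}\|^2\le\frac{\|v\|^2}{4M^4}.$$
Since $\tilde b_H-\beta_B=v-\tilde b_O$, we obtain $\|\tilde b_H-\beta_B\|\le(1+M^{-2}/2)\|v\|$. Projection onto the unit ball does not increase the distance to $\beta$. With (14), the new error therefore satisfies
$$\|h^{\rm new}\|\le\Big(1-\frac1{4M^2}\Big)\|h\|+C(i^2\eta+\nu).$$

Iterating from $\|h\|\le1$ gives $\|\widetilde\beta-\beta\|\le C(\eta+\nu)$. The exceptional events have total probability at most $1/n+\bar\imath\delta^3\le C\eta^2$, and the error never exceeds 2. Finally, (4) and (13) give $\mathbb E\nu^2\le C\eta^2$. ∎

### A.7. Proof of Proposition 12

For (a), every $b$ in the unit ball with $|b|_0\le1$ satisfies
$$\phi\|b-\beta\|/\sqrt5\le\|\Sigma(b-\beta)\|\le M\phi\|b-\beta\|.$$
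Appendix A.3 uses Assumption 1 only through such inequalities at candidate vectors and through $\phi\le1$. It therefore applies with $S=\{k\}$ and $\kappa=1$.

For (b), use (10) with $\theta=0$, $\beta=\iota_k$ and $\Pi=\pi\iota_k'$, where $\pi\sim N(0,\sigma^2I_L/L)$. Then $\gamma=-\beta$, and $\|\pi\|\in[\phi,80\phi]$ with probability at least $3/4$. Compare each of these $K$ hypotheses with the law in which $z=\zeta$. Bound (11), with the single column $G=X\iota_k+y$ and $G_\circ=0$, shows that each divergence is at most $C\delta^{-2}$.

For large $C_0$, Fano's inequality gives an average error probability of at least $1/2$. At least $1/4$ remains after discarding the inadmissible $\pi$. The hypotheses are $\sqrt2$ apart, so the maximal risk is at least $1/8$. ∎
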